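# A Short Proof of the Optimal REAP Contract for Privacy-Aware Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the REAP mechanism of Zhang, He, Chen and Zhang, a fusion center spends a fixed budget on noisy data from users whose privacy preferences it cannot observe. Their main theorem gives the optimal menu of contracts in closed form. We prove it from one linear identity, the arithmetic–geometric mean inequality for three numbers, and a sign check. The proof needs no constraint-reduction lemmas, perturbation arguments or KKT conditions, and it also gives existence and uniqueness. The statement needs one qualification. The formula always solves the reduced problem from which it was derived, but it solves the original design problem exactly when the type distribution is regular. For all other distributions, we show that the same formula becomes optimal once the preferences are lowered to a convex hull. The argument also covers complete information and regular continuous distributions.

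## I. Introduction

Crowdsensing systems compute statistics from data held by participatory users (PUs). A PU who distrusts the fusion center (FC) can add noise before reporting, and FC can pay to have less noise added. Zhang, He, Chen and Zhang [1] model this exchange as a contract design problem. Their main result [1, Theorem 8] is a closed-form optimal menu for the *incomplete information* scenario, in which FC knows only how many PUs have each privacy preference. We refer throughout to the arXiv version of [1].

Their proof first studies what an optimal menu must look like. Three lemmas establish monotonicity and decide which constraints bind. The payments are then eliminated, a double sum is rearranged, and a Lagrangian system is solved. We instead bound the error of every feasible menu directly and read off the optimal menu from the case of equality.

The contributions are as follows.

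1. We give a short, self-contained proof of the closed form, including uniqueness (Theorem 4). The whole argument is Lemma 1, Lemma 3 and identity (5).
2. We determine the exact scope of the formula. It always solves the reduced problem [1, Problem 4], but it violates incentive compatibility whenever the distribution is irregular (Lemma 5). A second application of Theorem 4 solves the original problem [1, Problem 3] for every finite distribution (Theorem 6).
3. We obtain the complete information contract and the regular continuous contract by the same argument.

Section II discusses earlier work, and Section III gives the model. Section IV treats finitely many types and Section V a continuum. Section VI works through an example, and Section VII concludes.

## II. Related Work

Ghosh and Roth [2] initiated the study of buying differential privacy. The closest works to [1] in technique are those of Chen et al. [3] and Chen and Zheng [4], which minimize an estimator's variance under a budget. They follow Myerson [5]: characterize the implementable allocations, find the least payments, rewrite the budget through virtual costs, and optimize. Chen and Zheng point out that discrete virtual costs are often irregular, and they treat that case for their objective by verifying KKT conditions. We know of no separate published proof of the REAP theorem. The shortest earlier routes known to us are this one and the textbook method of relaxing constraints and checking them afterwards [6]. Section IV-E compares them with ours.

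Our ingredients are classical. The ratios $H_i/\lambda_i$ below are discrete virtual costs in the sense of [5]. The cumulative weights in identity (5) are the usual dual weights on adjacent incentive constraints; see Cai, Devanur and Weinberg [7] and Giannakopoulos and Hahn [8]. Lemma 1 is a case of Hölder's inequality, with its standard proof [9]. What we contribute is their combination into a direct proof.

Another line of work concerns irregular distributions. The convex hull in Theorem 6 is Myerson's ironing [5], which Toikka [10] and Augias [11] extended to much more general objectives. Passing between an ironed curve and a pooled allocation is also a known device; see Roughgarden and Schrijvers [12]. None of these results is assumed in our proofs.

## III. System Model

There are $k$ types of PUs, with privacy preferences $0<\theta_1\le\cdots\le\theta_k$. Type $i$ has $\lambda_i>0$ members (empty types are omitted), and $n=\sum_i\lambda_i$. FC has a budget $B>0$.

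**Definition 1 (Menu).** A menu is a list of items $(\epsilon_i,p_i)$, $1\le i\le k$, with privacy parameters $\epsilon_i>0$ and payments $p_i\in\mathbb R$. A PU with preference $x$ who takes item $i$ has utility $p_i-x\epsilon_i$.

A PU who takes item $i$ adds independent Laplace noise of scale $\gamma/\epsilon_i$ to the data, where $\gamma$ is the data range. If each type takes its own item, the noise in the average has variance $2\gamma^2J/n^2$, where

$$J=\sum_{i=1}^k\frac{\lambda_i}{\epsilon_i^2}.$$

By Chebyshev's inequality, the error is at most $\alpha=\frac{\gamma}{n}\sqrt{2J/(1-\delta)}$ with probability at least $\delta$. This is the accuracy measure of [1], so FC wishes to minimize $J$.

## IV. Incentive Mechanism Design: A Direct Approach

### A. Contract Formulation

FC must respect the budget, individual rationality (IR) and incentive compatibility (IC). This gives the design problem [1, Problem 3].

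**Problem 1.** Minimize $J$ over all menus satisfying

$$\begin{aligned}
&\textstyle\sum_i\lambda_ip_i\le B, &&\text{(budget)}\\
&p_i-\theta_i\epsilon_i\ge0\quad\text{for all } i, &&\text{(IR)}\\
&p_i-\theta_i\epsilon_i\ge p_j-\theta_i\epsilon_j\quad\text{for all } i,j. &&\text{(IC)}
\end{aligned}$$

The following inequality does all of the optimization.

**Lemma 1.** *Let $w_1,\dots,w_k>0$ and $G=B/\sum_iw_i^{2/3}\lambda_i^{1/3}$. If $\sum_iw_i\epsilon_i\le B$, then $J\ge B/G^3$. Equality holds exactly when $\epsilon_i=G(\lambda_i/w_i)^{1/3}$ for all $i$, and this vector satisfies $\sum_iw_i\epsilon_i=B$.*

*Proof.* By the arithmetic–geometric mean inequality,

$$G^3J+2B\ \ge\ \sum_i\Big(\frac{G^3\lambda_i}{\epsilon_i^2}+w_i\epsilon_i+w_i\epsilon_i\Big)\ \ge\ 3G\sum_iw_i^{2/3}\lambda_i^{1/3}=3B. \tag{1}$$

The second inequality is tight exactly when $G^3\lambda_i/\epsilon_i^2=w_i\epsilon_i$ for all $i$, that is, at the stated vector. There $\sum_iw_i\epsilon_i=B$ by the definition of $G$, so the first inequality is tight too. ∎

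### B. Optimal Contract under Complete Information

If FC observes the types, IC is dropped, and we recover [1, Theorem 4].

**Theorem 2.** *Without IC, the unique solution of Problem 1 is $\epsilon_i=G\theta_i^{-1/3}$, $p_i=G\theta_i^{2/3}$, where $G=B/\sum_j\lambda_j\theta_j^{2/3}$.*

*Proof.* The stated menu is feasible. Every feasible menu has $\sum_i\lambda_i\theta_i\epsilon_i\le\sum_i\lambda_ip_i\le B$, so Lemma 1 applies with $w_i=\lambda_i\theta_i$. Its bound is attained exactly at the stated $\epsilon$. There both sums equal $B$, so IR forces $p_i=\theta_i\epsilon_i$. ∎

### C. Optimal Contract under Incomplete Information

Put $\Lambda_i=\lambda_1+\cdots+\lambda_i$ and $\Lambda_0=\theta_0=0$. Write $\Delta\theta_i=\theta_i-\theta_{i-1}$. The constants of [1] are

$$H_i=\lambda_i\theta_i+\Delta\theta_i\Lambda_{i-1}=\Lambda_i\theta_i-\Lambda_{i-1}\theta_{i-1}>0,\qquad G=\frac{B}{\sum_jH_j^{2/3}\lambda_j^{1/3}}. \tag{2}$$

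**Definition 2 (Regularity).** The distribution is *regular* if $H_i/\lambda_i$ is nondecreasing in $i$.

For example, equally spaced types with equal counts are regular.

Represent non-participation by an extra item $(\epsilon_{k+1},p_{k+1})=(0,0)$. For $1\le j\le k$, let

$$s_j(x)=(p_j-p_{j+1})-x(\epsilon_j-\epsilon_{j+1}) \tag{3}$$

be what a PU with preference $x$ gains by taking item $j$ instead of item $j+1$.

**Problem 2.** Minimize $J$ over all menus with $\sum_i\lambda_ip_i\le B$ and $s_i(\theta_i)\ge0$ for $1\le i\le k$.

Each of these constraints appears in Problem 1. Requiring equality in all of them gives the reduced problem [1, Problem 4].

**Lemma 3.** *A menu with $\epsilon_1\ge\cdots\ge\epsilon_k$ and $s_j(\theta_j)=0$ for all $j$ satisfies IC and IR.*

*Proof.* We have $s_j(\theta_i)=(\theta_j-\theta_i)(\epsilon_j-\epsilon_{j+1})$, which is nonpositive for $j<i$ and nonnegative for $j\ge i$. So along the items $1,\dots,k+1$, the utility of type $i$ weakly rises up to item $i$ and then weakly falls to $0$. ∎

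We can now prove the main theorem.

**Theorem 4.** *Consider the menu of [1, Theorem 8],*

$$\epsilon_i^*=G\Big(\frac{\lambda_i}{H_i}\Big)^{1/3},\qquad p_i^*=\theta_i\epsilon_i^*+\sum_{j=i+1}^k\Delta\theta_j\,\epsilon_j^*. \tag{4}$$

*(a) For every distribution, (4) is the unique solution of Problem 2, with value $B/G^3$. It meets all constraints with equality, so it is also the unique solution of [1, Problem 4].*

*(b) For every regular distribution, (4) is the unique solution of Problem 1.*

*Proof.* Every menu satisfies

$$\sum_{i=1}^k\Lambda_i\,s_i(\theta_i)=\sum_{i=1}^k\lambda_ip_i-\sum_{i=1}^kH_i\epsilon_i, \tag{5}$$

because on the left $p_i$ has coefficient $\Lambda_i-\Lambda_{i-1}$ and $\epsilon_i$ has coefficient $-(\Lambda_i\theta_i-\Lambda_{i-1}\theta_{i-1})$.

Subtracting consecutive payments in (4) gives $p_i^*-p_{i+1}^*=\theta_i(\epsilon_i^*-\epsilon_{i+1}^*)$. So (4) has every $s_i(\theta_i)=0$, and by (5) it spends $\sum_iH_i\epsilon_i^*=B$.

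Now take any menu feasible for Problem 2. By (5), $\sum_iH_i\epsilon_i\le B$. Lemma 1 gives $J\ge B/G^3$, with equality exactly when $\epsilon=\epsilon^*$. In that case the right side of (5) is at most $0$, so every $s_i(\theta_i)$ vanishes. The vectors $p$ and $p^*$ then have the same consecutive differences, and $p_{k+1}=p^*_{k+1}=0$. Hence $p=p^*$, which proves (a).

Under regularity $\epsilon^*$ is nonincreasing, so (4) is feasible for Problem 1 by Lemma 3. Since Problem 2 relaxes Problem 1, (b) follows from (a). ∎

### D. Optimal Contract without Regularity

Regularity is not mentioned in [1]. The passage there from Problem 3 to Problem 4 relies on the monotonicity of $\epsilon$, which is not kept as a constraint. The next lemma shows that Theorem 4(b) covers every instance in which its conclusion is true.

**Lemma 5.** *If the distribution is not regular, the menu (4) violates IC.*

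*Proof.* Choose $j<k$ with $H_j/\lambda_j>H_{j+1}/\lambda_{j+1}$, so that $\epsilon_j^*<\epsilon_{j+1}^*$. If $\theta_j<\theta_{j+1}$, then

$$s_j(\theta_{j+1})=(\theta_j-\theta_{j+1})(\epsilon_j^*-\epsilon_{j+1}^*)>0,$$

so type $j+1$ strictly prefers item $j$ to its own. The case $\theta_j=\theta_{j+1}$ is in the Appendix. ∎

The formula is repaired by changing its input. Let $\Phi:[0,n]\to\mathbb R$ be the function whose graph is the lower boundary of the convex hull of the points $(\Lambda_i,\Lambda_i\theta_i)$, $0\le i\le k$. It is convex and piecewise linear, and its endpoints and corners are among these points. Define the *lowered preferences*

$$t_i=\Phi(\Lambda_i)/\Lambda_i,\qquad 1\le i\le k.$$

**Theorem 6.** *For every distribution, the unique solution of Problem 1 is given by (2) and (4) with each $\theta_i$ replaced by $t_i$.*

*Proof.* All the points lie on or above the line of slope $\theta_1$ through the origin. Hence $0<\theta_1\le t_i\le\theta_i$, and $t_k=\theta_k$. Convexity and $\Phi(0)=0$ make $t_i$ nondecreasing, so Theorem 4 applies to the preferences $t$. Call the resulting menu $\mathcal C$. For these preferences, $H_i/\lambda_i$ is the slope of $\Phi$ on $[\Lambda_{i-1},\Lambda_i]$. Thus $\epsilon$ is nonincreasing in $\mathcal C$.

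We first show that $\mathcal C$ is feasible for Problem 1. It spends $B$ and has $s_j(t_j)=0$ for all $j$. If $t_j<\theta_j$, then $j<k$ and $\Phi$ has no corner at $\Lambda_j$. Then $\epsilon_j=\epsilon_{j+1}$, so $s_j$ is constant. Hence $s_j(\theta_j)=0$ for every $j$, and Lemma 3 applies.

Next, take any menu feasible for Problem 1, and suppose the $\theta_i$ are distinct. (The Appendix treats ties.) For $j<k$, IC gives $s_j(\theta_j)\ge0\ge s_j(\theta_{j+1})$. Since $s_j$ is affine and $t_j\le\theta_j<\theta_{j+1}$, it follows that $s_j(t_j)\ge0$. Also $s_k(t_k)\ge0$ by IR. The menu is therefore feasible for Problem 2 with preferences $t$, whose unique solution is $\mathcal C$ by Theorem 4(a). ∎

### E. Discussion of the Proof

The table compares the proof of Theorem 4 with the original proof and with the virtual cost route, as laid out for a related objective in [4, Section 3].

| Step | Proof in [1] | Virtual cost route [4] | This paper |
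|---|---|---|---|
| IC implies monotonicity | Lemma 6 | Lemma 3.1 | Not needed |
| Find binding constraints or least payments before optimizing | Lemmas 5 and 7 | Lemma 3.2 | Not needed |
| Rewrite the budget | Recursion and double sum | Lemma 3.3, for least payments | Identity (5), for all menus |
| Optimize | KKT conditions | KKT conditions | Inequality (1) |
| Check IC and IR for the answer | Incomplete | Lemma 3.2 | Sign check in Lemma 3 |

The textbook relaxation method [6] can also skip the first row. It still proves that the retained constraints bind, substitutes the payments, and solves first-order conditions. Here the binding constraints come out of the equality case, as do existence and uniqueness. The weights in (5) are explicit, so no duality theorem is needed either.

## V. Generalization to the Continuous Case

Let the preferences have a continuous positive density $h$ on $[a,b]$, where $0<a<b$, and let $F$ be the distribution function. A menu is a pair of functions $\epsilon:[a,b]\to(0,\infty)$ and $p:[a,b]\to\mathbb R$, with no smoothness assumed.

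**Problem 3.** Minimize $\int_a^bh/\epsilon^2$ subject to $\int_a^bhp\le B$ and to IR and IC for all types in $[a,b]$.

Put $H(\theta)=\theta h(\theta)+F(\theta)$ and $G=B/\int_a^bH^{2/3}h^{1/3}$.

**Theorem 7.** *If $H/h$ is nondecreasing, then*

$$\epsilon^*(\theta)=G\Big(\frac{h(\theta)}{H(\theta)}\Big)^{1/3},\qquad p^*(\theta)=\theta\epsilon^*(\theta)+\int_\theta^b\epsilon^*(x)\,dx$$

*solves Problem 3, and every solution agrees with it almost everywhere.*

*Proof.* For a menu satisfying IC, write $u(\theta)=p(\theta)-\theta\epsilon(\theta)$. For $\theta<\tau$, IC gives

$$(\tau-\theta)\epsilon(\tau)\le u(\theta)-u(\tau)\le(\tau-\theta)\epsilon(\theta).$$

So $\epsilon$ is nonincreasing and bounded, $u$ is Lipschitz, and $u'=-\epsilon$ almost everywhere. This is the usual envelope argument [5]. Integrating $(Fu)'=hp-H\epsilon$ gives the analogue of (5):

$$u(b)=\int_a^bhp-\int_a^bH\epsilon. \tag{6}$$

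Every feasible menu therefore has $\int_a^b H\epsilon\le B$. Inequality (1), with integrals in place of sums, gives $\int_a^b h/\epsilon^2\ge B/G^3$, with equality exactly when $\epsilon=\epsilon^*$ almost everywhere. In that case (6) forces $u(b)=0$. Then $u(\theta)=\int_\theta^b\epsilon^*$, so $p=p^*$ almost everywhere.

It remains to check that the stated menu is feasible. IR is immediate. A PU of type $\theta$ who takes item $\tau$ loses $\int_\theta^\tau(\epsilon^*(x)-\epsilon^*(\tau))\,dx$. This is nonnegative for either order of $\theta$ and $\tau$, because $\epsilon^*$ is nonincreasing. So IC holds, and by (6) the menu spends exactly $B$. ∎

These expressions differ from those printed in [1, Section V] in the sign of the distribution function term and in the payment integral. The payment printed there gives negative utility to every type above $a$.

## VI. Numerical Example

Take $\theta=(1,2,3)$, $\lambda=(150,25,125)$ and $B=1000$, which is within the parameter range of [1, Fig. 2]. Then $H=(150,200,550)$, and the ratios $H_i/\lambda_i$ are $(1,8,4.4)$. The distribution is irregular. The lowered preferences are $t=(1,11/7,3)$, with ratios $(1,5,5)$. Rounded values of the two menus follow.

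| Menu | $\epsilon$ | $p$ | $J$ | IC |
|---|---|---|---|---|
| Formula (4) at $\theta$ | (1.708, 0.854, 1.042) | (3.603, 2.750, 3.126) | 200.9 | Fails |
| Formula (4) at $t$ | (1.699, 0.994, 0.994) | (3.686, 2.981, 2.981) | 203.9 | Holds |

In the first menu, type 3 gets utility $0$ from its own item and $G(4.4^{-1/3}-8^{-1/3})>0$ from item 2. The second menu pools types 2 and 3, and it is optimal by Theorem 6.

## VII. Conclusion

The closed-form REAP contract follows from one linear identity, the arithmetic–geometric mean inequality and a sign check. It always solves the reduced problem, and it solves the original problem exactly for regular distributions. Evaluated at the lowered preferences, it solves the original problem for every finite distribution.

## References

[1] Z. Zhang, S. He, J. Chen and J. Zhang, "REAP: An efficient incentive mechanism for reconciling aggregation accuracy and individual privacy in crowdsensing," arXiv:1711.00757, 2017.

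[2] A. Ghosh and A. Roth, "Selling privacy at auction," in *Proc. ACM EC*, 2011.

[3] Y. Chen, N. Immorlica, B. Lucier, V. Syrgkanis and J. Ziani, "Optimal data acquisition for statistical estimation," arXiv:1711.01295, 2017.

[4] Y. Chen and S. Zheng, "Prior-free data acquisition for accurate statistical estimation," arXiv:1811.12655, 2018.

[5] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, pp. 58–73, 1981.

[6] J.-J. Laffont and D. Martimort, *The Theory of Incentives: The Principal-Agent Model*. Princeton University Press, 2002.

[7] Y. Cai, N. R. Devanur and S. M. Weinberg, "A duality-based unified approach to Bayesian mechanism design," in *Proc. ACM STOC*, 2016; arXiv:1812.01577.

[8] Y. Giannakopoulos and J. Hahn, "Discrete single-parameter optimal auction design," arXiv:2406.08125, 2024.

[9] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*. Cambridge University Press, 1934.

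[10] J. Toikka, "Ironing without control," *J. Econ. Theory*, vol. 146, pp. 2510–2526, 2011.

[11] V. Augias, "Ironing without concavity," arXiv:2612.15823, 2026.

[12] T. Roughgarden and O. Schrijvers, "Ironing in the dark," arXiv:1511.06918, 2015.

## Appendix: Types with Equal Preferences

Theorem 4 was proved with ties allowed. We supply the tied cases of the two results in Section IV-D.

*Completion of the proof of Lemma 5.* Suppose $\theta_j=\theta_{j+1}$. Then $H_j/\lambda_j>H_{j+1}/\lambda_{j+1}=\theta_j$, so (2) forces $j\ge2$ and $\theta_{j-1}<\theta_j$. Type $j-1$ is indifferent between items $j-1$ and $j$, and

$$s_j(\theta_{j-1})=(\theta_j-\theta_{j-1})(\epsilon_j^*-\epsilon_{j+1}^*)<0.$$

It therefore strictly prefers item $j+1$ to its own. ∎

*Completion of the proof of Theorem 6.* Suppose a feasible menu gives identical items to types with equal preferences. Then $s_j\equiv0$ whenever $\theta_j=\theta_{j+1}$, so again $s_j(t_j)\ge0$ for all $j$. Hence $\mathcal C$ is the unique optimum among such menus.

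In any other feasible menu, two tied types have different items, and by IC these items have different values of $\epsilon$. Within each group of tied types, replace all items by their $\lambda$-weighted average. Total spending is unchanged. Each type keeps its utility, since it was indifferent among the items of its group. No type strictly prefers an average of another group's items, since it strictly preferred none of them. The new menu is thus feasible, and it has smaller $J$ by strict convexity of $\epsilon^{-2}$. So the original menu is strictly worse than $\mathcal C$. ∎
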